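# One Attention Head Suffices for Modeling Long but Sparse Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and E (2024) bounded the error of Transformers with linear or logarithmic relative positional encoding on targets that read $M$ tokens at lags up to $T$, where the input selects the lags through $K$ nested steps. Their bound is small only when the number of heads grows with $T$ and with the accuracy. We remove both dependences, for both encodings and uniformly over bi-infinite inputs. In their hypothesis class, one head and one additional layer suffice. For the standard Transformer, with softmax normalization and no internal rounding, one head per layer and $K+M+O(1)$ layers suffice on every finite vocabulary, with an embedding dimension independent of $T$. Arbitrary tokens need only be rounded once, at the input. The construction derives positions from the tokens themselves. We also prove that, with the linear encoding, removing the dot product from this architecture forces exponential width, even for a single fixed lag.

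## 1 Introduction

A relative positional encoding (RPE) such as ALiBi (Press et al., 2022) or KERPLE(log) (Chi et al., 2022) penalizes attention monotonically in the distance. It favors recent tokens and has no peak at any long lag. On a bi-infinite input there is also no first token from which to count. It is therefore unclear how such a Transformer should find the token exactly $T$ steps back.

Wang and E (2024) do this by combining many heads, whose decaying kernels add up to an approximate indicator of the lag. Their most general result, Theorem 4.4, covers nested, input-dependent lags. Their bound makes the attention error small only with at least order $e^{0.01T}$ heads for linear RPE and $T^{1.01}$ heads for logarithmic RPE. The number grows further with the accuracy. The later bounds for these encodings that we know of also need more heads for longer lags (Appendix A). This raises three questions:

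**(i)** *Must the number of heads grow with the memory length or with the accuracy?*

**(ii)** *Does the answer change if softmax normalization is kept and internal rounding is forbidden?*

**(iii)** *Does the dot product (DP) help when the lags are fixed?*

**In this work**, we answer these questions. **Our contributions** are as follows.

- **Removing the attention error.** In the hypothesis class of Wang and E, one head and one extra layer make the attention error arbitrarily small, for arbitrary tokens (Thm 4.1).
- **One head per layer in the standard architecture.** Our main result reaches the same error with ordinary softmax attention and ReLU layers on any finite vocabulary (Thm 4.2). The depth, head count and embedding dimension are independent of the memory length, the accuracy and the vocabulary size.
- **An exponential benefit of DP for fixed memories.** With linear RPE and bounded depth, head count and embedding dimension, a lag $T$ costs width $O(T^2)$ with DP (Thm 3.1) and $2^{\Omega(T)}$ without it (Prop 3.2).

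The table compares the guarantees for attention error $\epsilon$. Here $L_0=K+1+\mathbb I\{M>K\}$, the token dimension is $d$, and $n$ is any fixed rate.

| Result | Heads per layer | Layers | Embedding dimension | Rounding |
|---|---|---|---|---|
| Wang–E, linear RPE | $\gtrsim e^{0.01T}\epsilon^{-1/n}$ | $L_0$ | $O(Md)$ | internal |
| Wang–E, log RPE | $\gtrsim T^{1.01}\epsilon^{-1/n}$ | $L_0$ | $O(Md)$ | internal |
| Thm 4.1, both RPEs | $1$ | $L_0+1$ | grows with $T$ and $1/\epsilon$ | internal |
| Thm 4.2, both RPEs | $1$ | $K+M+O(1)$ | $O(Md)$ | none on a finite vocabulary; otherwise at the input |

As in the earlier theorem, arithmetic is exact and the magnitudes of the weights are unrestricted.

## 2 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$, $\sigma(y)=\max\{y,0\}$ and $\mathrm{cl}(y)=\min\{1,\sigma(y)\}$. The nearest integer to $y$ is $\lfloor y\rceil$, and $k\bmod P\in\{0,\dots,P-1\}$. Intervals of positions consist of integers. The notation $O(\cdot)$ hides absolute constants.

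### 2.1 Sequence modeling with long but sparse memories

Inputs are sequences $X=(x_t)_{t\in\mathbb Z}$ from a set $\mathcal X$, with $x_t\in\mathbb R^d$ and $\|x_t\|_2\le1$. A target assigns a real number $\mathbf H_t(X)$ to each position. Errors are measured by
$$|||\mathbf H|||=\sup_t\sup_{X\in\mathcal X}|\mathbf H_t(X)|.$$
The inputs have a *finite vocabulary* if $\mathcal X\subset V^{\mathbb Z}$ for a finite set $V$.

### 2.2 Transformer architecture

**Standard Transformer.** An affine map embeds each token in $\mathbb R^D$. Each of the $L$ layers first adds the outputs of $H$ attention heads to the residual stream. It then adds the output of a tokenwise two-layer ReLU network (FFN) with $m$ neurons. The last FFN has no residual connection and gives the output. On a sequence $(y_u)$, a head returns
$$\sum_{s\ge s_0}\pi_t(s)\,W_Vy_{t-s},\qquad \pi_t(s)\propto\exp\big(\langle W_Qy_t,W_Ky_{t-s}\rangle-p\,\psi(s)\big),\qquad\sum_{s\ge s_0}\pi_t(s)=1.\tag{1}$$
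We call the inner product the *score* and $p$ the *slope*. There are two RPE types:

- $\mathrm{lin}$: $\psi(s)=s$, $s_0=0$ and $p>0$;
- $\log$: $\psi(s)=\log s$, $s_0=1$ and $p>1$.

This class is denoted by $\mathcal{TF}^{\rm type}_{(L,H,m)}$. A network is *DP-free* if all $W_Q$ and $W_K$ vanish.

**Transformer with precision.** For adaptive memories, Wang and E use a variant, which we denote by $\widetilde{\mathcal{TF}}^{\rm type}_{(L,H,m)}$. It omits the normalization in (1). It also passes each output coordinate of every FFN but the last through $\mathcal R(y)=\lfloor y\rceil$ for $\mathrm{lin}$, or $\mathcal R(y)=\log\lfloor e^y\rceil$ for $\log$. Neither class restricts $D$.

### 2.3 Expressive power via approximation theory

The Barron norm $\|f\|_{\mathcal B}$ is the infimum of $\mathbb E[|a|(\|b\|_1+|c|)]$ over representations $f(x)=\mathbb E[a\,\sigma(b^\top x+c)]$ on the cube $\{\|x\|_\infty\le1\}$. In particular, $|f|\le\|f\|_{\mathcal B}$ there. Let $\mathcal E_m(f)$ be the infimal uniform error on the cube of two-layer ReLU networks with $m$ neurons.

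**Lemma 2.1** (E et al., 2020). *If $\|f\|_{\mathcal B}<\infty$, then $\mathcal E_m(f)\le\tilde O(\|f\|_{\mathcal B}/\sqrt m)$.*

Wang and E use the same lemma. The symbols $\tilde O$ and $\tilde\Omega$ hide its logarithmic and dimension-dependent factors.

## 3 Fixed, long but $M$-sparse memories

### 3.1 Problem formulation

For a Barron function $f$ and lags $1\le T_1<\dots<T_M=T$, the target is
$$\mathbf H_t(X)=f(x_t,x_{t-T_1},\dots,x_{t-T_M}).\tag{2}$$

### 3.2 Theoretical results and insights

**Theorem 3.1** (Approximation rate). *There is an absolute constant $C$ with the following property. Take a target (2) on a finite vocabulary, either RPE type, $H\ge1$, $m\ge CT^2$ and $\epsilon>0$. Then some $\mathbf{TF}\in\mathcal{TF}^{\rm type}_{(L,H,m)}$ with $L=C+\lceil M/H\rceil$ and $D\le(M+1)d+CM$ satisfies*
$$|||\mathbf H-\mathbf{TF}|||\le\mathcal E_m(f)+\epsilon.$$

The network is thus as accurate as a two-layer network that is handed the memory tokens. Its construction uses DP, and the next result shows that it must.

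**Proposition 3.2** (DP vs. DP-free). *Let $\mathcal X=\{\pm1\}^{\mathbb Z}$ and $\mathbf H_t(X)=x_{t-T}$. If a DP-free $\mathbf{TF}\in\mathcal{TF}^{\rm lin}_{(L,H,m)}$ has $|||\mathbf H-\mathbf{TF}|||<1$, then*
$$L(L+1)HD\log_2(mT+1)\ge T.$$

Both proofs are in Appendix B.

**The role of DP for fixed lags.** Wang and E showed that DP can be dropped for fixed memories when enough heads are available. The results above give the price of dropping it. When $L,H,D$ are bounded, a DP-free network needs width $2^{\Omega(T)}$ to beat the zero predictor. With DP, width $O(T^2)$ gives arbitrarily small error.

## 4 $K$-Adaptive, long but $M$-sparse memories

### 4.1 Problem formulation

Let $0\le K\le M$. The class $\mathcal H^{\rm Adap}_{(K,M)}$ consists of the targets
$$\mathbf H_t(X)=f(x_t,x_{t-t_1},\dots,x_{t-t_M}),\qquad t_i=g_i\big(x_t,x_{t-t_1},\dots,x_{t-t_{\min\{i-1,K\}}}\big).$$
Here $f$ and the $g_i$ are Barron functions, and each $t_i$ is a positive integer for every input in $\mathcal X$. Let $T_i$ be the largest value of $t_i$, and put $T=\max_iT_i$. Each of the first $K$ memories forms one *level*. The remaining memories, if any, form a last level.

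The width condition of Wang and E is
$$m\ge\tilde\Omega\Big(\max\Big\{\max_{i\le K}G_i^2,\ \sum_{i>K}G_i^2\Big\}\Big),\tag{3}$$
with $G_i=\|g_i\|_{\mathcal B}$ for $\mathrm{lin}$ and $G_i=T_i\|\log g_i\|_{\mathcal B}$ for $\log$. Under (3), their Theorem 4.4 gives a network in $\widetilde{\mathcal{TF}}^{\rm type}_{(L_0,H,m)}$ with error
$$\tilde O\Big(\frac{\|f\|_{\mathcal B}}{\sqrt m}\Big)+\|f\|_{\rm Lip}\cdot O\bigg(\frac{C(n)}{H^n}\sqrt{\sum_{i\le K}\lambda_i^{2n+2}+\Big(\sum_{i>K}\lambda_i\Big)^{2n+2}}\bigg),\tag{4}$$
where $\lambda_i=e^{0.01T_i}$ for $\mathrm{lin}$ and $\lambda_i=T_i^{1.01}$ for $\log$. Our goal is to remove the second term.

### 4.2 Theoretical results and insights: Transformer with precision

**Theorem 4.1** (Approximation rate, with precision). *Let $\mathbf H\in\mathcal H^{\rm Adap}_{(K,M)}$, take either RPE type, and let $m\ge d+2$ satisfy (3) with either choice of $G_i$. For every $\epsilon>0$, some $\mathbf{TF}\in\widetilde{\mathcal{TF}}^{\rm type}_{(L_0+1,1,m)}$ satisfies*
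$$|||\mathbf H-\mathbf{TF}|||\le\mathcal E_m(f)+\epsilon.$$
*Only one head in the whole network is nonzero, and it is DP-free.*

The proof is in Appendix C.

**Rounding can replace attention.** The single head packs the recent past into one number, and the rounding operations read off its digits. This settles question (i) in the original hypothesis class. However, it uses a discontinuous operation and a large embedding dimension. By Proposition 3.2, a compact standard Transformer needs a different mechanism.

### 4.3 Theoretical results and insights: Standard Transformer

**Theorem 4.2** (Approximation rate, standard architecture). *There is an absolute constant $C$ with the following property. Let $\mathbf H\in\mathcal H^{\rm Adap}_{(K,M)}$, take either RPE type, and let $m$ satisfy (3) with $G_i=\|g_i\|_{\mathcal B}$. Let $H\ge1$ and $\epsilon>0$, and put*
$$L=2K+\Big\lceil\frac{M-K}{H}\Big\rceil+C.$$

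*(A) If the vocabulary is finite, some $\mathbf{TF}\in\mathcal{TF}^{\rm type}_{(L,H,m)}$ with $D\le(M+1)d+CM$ satisfies*
$$|||\mathbf H-\mathbf{TF}|||\le\mathcal E_m(f)+\epsilon.$$

*(B) For arbitrary tokens, the same holds if the network receives $\lfloor Qx_t\rceil/Q$ in place of $x_t$, for a sufficiently large integer $Q$.*

In particular, one head per layer gives error $\tilde O(\|f\|_{\mathcal B}/\sqrt m)$, the first term of (4) alone. The proof is in Appendix D.

**Positions from content.** One head marks the positions where the word formed by the preceding $4T$ tokens is a lexicographic maximum over the recent past. If two nearby marks carry the same word, the input is locally periodic, and a lag can be reduced modulo the period. If nearby marks keep carrying different words, these words increase strictly. Such a run must have a beginning, from which the network can count.

**One head per memory.** The resulting addresses are computed once, in $O(1)$ layers. Afterwards each memory costs a single head, which attends to the required token or to an identical token. The memory length affects only the weights and a width requirement, which (3) already implies.

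**Uncertain marks.** Softmax has no sharp window, so a large word in the distant past can leave a mark only partly on. We compute marks at two thresholds and prove that, in every window, at least one threshold gives unambiguous marks. This makes the bound uniform over all inputs.

## 5 Conclusion and Future Work

Long, sparse and nested memories can be modeled with one head per layer, even when a monotone distance penalty is the only positional information. Several questions remain open. Our weights are very large, and we claim nothing about finite precision or training. We do not know whether the input rounding in Theorem 4.2(B) can be avoided, whether its depth term $2K$ can be lowered to $K$, or whether Proposition 3.2 extends to logarithmic RPE.

# Appendix

## A Detailed Related Works

**Approximation rates and head counts.** The closest work is Wang and E (2024), whose targets and architectures we adopt. Wang, Yu, E and Wu (2024) apply kernel approximation to in-context $n$-grams with small $n$ and obtain error $(O(nq^2)/H)^q$ for each rate $q$. The estimate of R. Yu et al. (2025) contains a term $1.3e^{0.02T}/H$ for lag $T$. De Feo (2026) recovers $n$ tokens exactly, using absolute positional vectors and at least $n$ head evaluations. The lower bounds of P. Yu et al. (2025) concern one layer with bounded weights, so they do not conflict with our results.

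**Positional encoding.** When absolute positions are supplied, attention can look up tokens by index (Pérez et al., 2021; Edelman et al., 2022; Sanford et al., 2023). Our final retrieval step is such a lookup. Kazemnejad et al. (2023) recover positions from a start token, and Rajaraman et al. (2024) use freely chosen relative position vectors. None of these resources is available here.

**Techniques.** The alternative between sparse markers and local periodicity goes back to Krieger's marker lemma (1982). Selecting locally extremal words is the idea behind winnowing (Schleimer et al., 2003) and string synchronizing sets (Kempa and Kociumaka, 2019). Our contribution is a causal, continuous implementation with a bounded number of softmax heads. Coding a string by one real number is classical (Siegelmann and Sontag, 1995), and Rajaraman et al. (2024) do it with attention. Digit extraction and the region count in Appendix B follow Bartlett et al. (1998); see Shen et al. (2021) for networks with floor activations. Products are obtained by linearizing softmax in von Oswald et al. (2023).

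## B Proof of Section 3

### B.1 Proof of Theorem 3.1

Apply the construction of Appendix D.2 with $K=0$ and $g_i\equiv T_i$. Each $g_i$ needs one neuron. Since $M\le T$ and $\sum_iT_i\le T^2$, the required width (7) is $O(T^2)$. ∎

### B.2 Proof of Proposition 3.2

Fix $x_1=\dots=x_T=1$. Let $y_u^{(l-1)}$ be the input to layer $l$ at position $u$. At $t\in[T]$, head $(l,h)$ with slope $p$ returns
$$(1-e^{-p})W_V\Big(\sum_{u=1}^te^{-p(t-u)}y_u^{(l-1)}+e^{-pt}S^{(l,h)}\Big),\qquad S^{(l,h)}=\sum_{u\le0}e^{pu}y_u^{(l-1)}.$$
Hence the outputs at positions $1,\dots,T$ depend on the past only through $S=(S^{(l,h)})\in\mathbb R^{n}$, where $n=LHD$. Regard $S$ as a free variable.

By the standard count for hyperplane arrangements, $k$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}\binom ki\le(k+1)^n$ patterns of positivity. Once the patterns of all earlier FFNs are fixed, the $mT$ pre-activations of the next FFN are affine in $S$. Once all $L$ patterns are fixed, so are the $T$ outputs. The outputs therefore have at most $(mT+1)^{(L+1)n}$ patterns.

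An error below $1$ forces output $t$ to have the sign of $x_{t-T}$. Thus all $2^T$ patterns occur, and taking logarithms proves the claim. ∎

## C Proof of Section 4.2

We prove Theorem 4.1. Choose a network $\hat f$ of width $m$ with error at most $\mathcal E_m(f)+\epsilon/2$.

By Lemma 2.1, $\tilde O(G_i^2)$ neurons approximate $g_i$ within $1/8$, or $\log g_i$ within $1/(16T_i)$, according to the choice of $G_i$. For $j\in[T_i+1]$, subtract $j-\frac12$, or $\log(j-\frac12)$ respectively, and multiply by a small positive constant. Call the result $\Delta_{ij}$. Note that $|\log t_i-\log(j-\frac12)|\ge1/(3T_i)$.

All these networks are Lipschitz. So there are $\eta_0>0$ and $\delta>0$, with $1/\delta$ an integer, such that
$$\operatorname{sign}\Delta_{ij}=\operatorname{sign}\big(t_i-j+\tfrac12\big),\qquad\eta_0\le|\Delta_{ij}|\le\tfrac18\tag{5}$$
whenever the arguments are within $2\delta$ of the true tokens in each coordinate. We also take $\delta$ so small that such a perturbation changes $\hat f$ by at most $\epsilon/2$.

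**Step I. Convert tokens to bits.** For each coordinate $x$ of the token and each $\theta\in\{-1+\delta,-1+2\delta,\dots,1\}$, the first FFN outputs $\frac12+\frac{x-\theta}8$ for $\mathrm{lin}$, or $\log\frac32+\frac{x-\theta}8$ for $\log$. This takes $d+1$ neurons. After $\mathcal R$, and division by $\log2$ in the second case, we have a bit that is $1$ if $x>\theta$ and $0$ if $x<\theta$. Call these bits $\beta_k(t)$. An affine function of them is within $\delta$ of $x_t$ in each coordinate.

**Step II. Pack the bits with one head.** The second layer computes
$$z_t=\sum_{s\ge s_0}\sum_ke^{-p\psi(s)}\lambda^k\beta_k(t-s).$$
List the weights as $\rho_1,\rho_2,\dots$ in the lexicographic order of $(s,k)$. Given $0<\eta\le1/4$, take $\lambda$ small and then $p$ large, so that $\sum_{l'>l}\rho_{l'}\le\eta\rho_l$ for all indices $l$ with $s\le T$.

Fix the index $l_*$ of a bit $\beta_k(t-s)$ with $s\le T$. Start from $\alpha=1/(4\rho_{l_*})$. For $l=l_*-1,\dots,1$ in turn, increase $\alpha$ by less than $1/\rho_l$ to make $\alpha\rho_l$ an integer. For each $l\le l_*$, the subsequent increases move $\alpha\rho_l$ by at most $\sum_{l'<l}\rho_l/\rho_{l'}\le2\eta$. The indices after $l_*$ contribute at most $\eta$ to $\alpha z_t$.

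Hence $\alpha z_t$ is within $(2l_*+1)\eta$ of $\mathbb Z+\frac14\beta_k(t-s)$. Choose $\eta$ so that this error is at most $\eta_0/2$ for all such $l_*$.

**Step III. Extract one level per layer.** By (5),
$$\big\lfloor\alpha z_t+\tfrac14+\Delta_{ij}\big\rceil-\lfloor\alpha z_t\rceil=\beta_k(t-s)\,\mathbb I\{t_i\ge j\},\tag{6}$$
and both arguments stay at least $\eta_0/2$ away from the half-integers. Subtract the case $j=s+1$ from the case $j=s$ and sum over $s\in[T_i]$. This gives $\beta_k(t-t_i)$ as a linear function of rounded outputs. For a whole level, one FFN produces all the arguments in (6), using the neurons of the $\Delta_{ij}$ and two more.

For $\log$, we replace $\lfloor y\rceil$ by $A\,(\mathcal R(\log A+y/A)-\log A)$ with a large integer $A$. For bounded $y$, we have $Ae^{y/A}-(A+y)\to0$ uniformly. So this expression converges to $\lfloor y\rceil$, uniformly on bounded sets separated from the half-integers.

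In both cases, an affine function of the residual stream is now within $2\delta$ of $x_{t-t_i}$. Thus (5) applies at the next level.

**The final bound.** The $L_0-1$ levels occupy FFNs $2,\dots,L_0$. FFN $L_0+1$ evaluates $\hat f$, with total error at most $\mathcal E_m(f)+\epsilon$. ∎

## D Proof of Section 4.3

### D.1 Signals and the extraction statement

Fix the RPE type, the integer $T$, and a finite set $V\subset\mathbb R^d$. We may assume $|V|\ge2$. Let $\xi_t$ be a linear functional of $x_t$ whose values on distinct tokens differ by at least $1$. Put
$$N_0=400T^2,\qquad n=4T,\qquad N=2T(|V|^n+2)+10N_0.$$
The *word* at position $u$ is $w_u=(\xi_{u-1},\dots,\xi_{u-n})$. Words are ordered lexicographically by $\prec$.

A *signal* is a continuous real function $y$ on the compact product space $V^{\mathbb N}$. We write $y(t)=y(x_t,x_{t-1},\dots)$. Signals are bounded. A signal is *binary* on an interval if its values there are $0$ or $1$.

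A *module* is a stack of $O(1)$ standard one-head residual layers of width $O(T^2)$ that writes only into $O(1)$ fresh coordinates. A signal is *realizable* if modules reading $(x_t,1)$ approximate it uniformly to any accuracy, with size bounds independent of the accuracy. The construction below uses a bounded number of operations, so all size constants are absolute.

A position $t$ is *flat* if $x_{t-1}=x_{t-2}=\cdots$. A signal is *neutral* if it has one common value at all flat positions of all inputs. Lemma E.3 shows that neutral signals can be multiplied.

**Proposition D.1** (Extraction by one head). *There are $O(1)$ realizable signals, including a key vector $\mathsf k(u)$, with the following properties.*

1. *For each $T'\le T$, there is an FFN of width $O(T')$ that reads these signals at $t$ and a number $\hat B$. If $|\hat B-B|\le1/4$ for some $B\in[T']$, its output $\mathsf q(t,B)$ depends on $\hat B$ only through $B$.*
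2. *The head with score $p\langle\mathsf q(t,B),\mathsf k(u)\rangle$, slope $p$ and value $x_u$ converges to $x_{t-B}$ as $p\to\infty$, uniformly in $X\in V^{\mathbb Z}$, $t$ and $B$.*

### D.2 Proof of Theorem 4.2

Choose networks $\hat g_i$ with $m_i=\tilde O(\|g_i\|_{\mathcal B}^2)$ neurons and error at most $1/8$. Choose $\hat f$ of width $m$ with error at most $\mathcal E_m(f)+\epsilon/3$. Take $\delta>0$ so that moving all arguments by at most $2\delta$ in each coordinate changes each $\hat g_i$ by at most $1/8$, and $\hat f$ by at most $\epsilon/3$. In case (B), take $Q\ge1/\delta$ and let $V$ be the grid of rounded tokens.

**Step I. Extract the memories.** Suppose first that the signals of Proposition D.1 are present exactly. Fix $p$ so that the extraction error is at most $\delta$.

For memory $i$, one FFN evaluates $\hat B=\hat g_i$ on the tokens obtained so far. The next FFN computes the query, and the following attention sublayer extracts the token. By induction, all tokens obtained are within $2\delta$ of the true ones, and so $|\hat B-t_i|\le1/4$.

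The extracting head shares its layer with the first FFN of the next level, so each nested memory costs two layers. The last $M-K$ queries are computed together in two layers and then served $H$ at a time. The final FFN evaluates $\hat f$. The error is at most $\mathcal E_m(f)+2\epsilon/3$.

**Step II. Supply the signals.** The layers of Step I are now fixed. They are Lipschitz in the supremum norm on bounded sets (see the proof of Lemma E.1). Prepend a module that computes the signals accurately enough to change the output by at most $\epsilon/3$.

**The final bound.** The depth is $2K+\lceil(M-K)/H\rceil+O(1)$. Each memory occupies $d+O(1)$ coordinates. Before the readout, the width needed is
$$O\Big(T^2+\max_{i\le K}m_i+\sum_{i>K}(m_i+T_i)\Big).\tag{7}$$
Condition (3) provides this width, because $1\le T_i\le\|g_i\|_{\mathcal B}$. ∎

### D.3 Proof of Proposition D.1

We use the lemmas of Appendix E, which rely only on the definitions in D.1. Lemma E.5 provides a code $z$, two record signals $r_1,r_2$ and weights $\alpha_1,\alpha_2$. Steps I–III are carried out for each $r=r_j$ separately. The signals are defined on all inputs, but we analyze them only at positions $t$ with $\alpha_j(t)>0$. For such $t$, the signal $r$ is binary on $[t-N,t]$.

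**Step I. Build the addresses.** Call $u$ a *record* if $r(u)=1$. A record is a *repeat* if the preceding record is within distance $2T$ and has the same word. Otherwise it is *new*. A position $u$ is *calm* if $(u-2T,u]$ contains no new record.

With the operations of Lemma E.2, define
$$a=\mathrm{age}_r,\qquad\mathrm{gap}(u)=a(u-1)+1,\qquad P=\mathrm{last}_r[\mathrm{gap}],$$
$$\nu(u)=\min\Big\{r(u),\ \max\big\{\mathrm{cl}(\mathrm{gap}(u)-2T),\ \mathrm{cl}\big(z(u)-\mathrm{last}_r[z](u-1)-2\big)\big\}\Big\},$$
$$c=\mathrm{age}_\nu,\qquad\kappa=\mathrm{cl}(c-2T+1),\qquad\chi=\mathrm{cl}(T-c),\qquad b=\mathrm{age}_\kappa.$$
Here $P$ uses the integer version of $\mathrm{last}$, and $\mathrm{last}_r[z]$ has accuracy $1$.

Each use of $\mathrm{age}$ or $\mathrm{last}$ requires correct inputs on only $N_0$ positions. So the following hold on $I=[t-N+5N_0,t]$:

- $\nu$ is the indicator of new records, by (R0) and (R1), and $\kappa$ is the indicator of calm positions.
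- $\chi(u)$ indicates that $(u-T,u]$ contains a new record.
- $a$, $c$ and $b$ are the distances to the last record, new record and calm position, capped at $N_0$.
- If $a(u)<N_0$, then $P(u)$ is the value of $\mathrm{gap}$ at the last record. That record is a repeat exactly when $c(u)>a(u)$.

We also need a signal $\varphi\in[0,1]$ that detects a broken period. For $u\in I$ we require
$$\varphi(u)=\mathbb I\{c(u)>a(u),\ a(u)<P(u),\ x_u\ne x_{u-P(u)}\}.\tag{8}$$
Let $\bar\xi(u)$ be the output of the head with score $-p^2(a(v)-a(u))^2$ at key position $v$, slope $p$ and value $\xi_v$. This head uses the key $(a,a^2)$, which Lemma E.3 supplies.

Suppose the first two conditions in (8) hold, and write $P=P(u)\le2T$. The only $v\in[u-P,u]$ with $a(v)=a(u)$ are $u$ and $u-P$. The other positions in that interval have score at most $-p^2$, and all scores are nonpositive. Put $\lambda(P)=e^{-pP}$ for $\mathrm{lin}$, where the head sees $u$ itself, and $\lambda(P)=1$ for $\log$, where it does not. By (11),
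$$\frac{\bar\xi(u)-\xi_u}{\lambda(P)}\longrightarrow\xi_{u-P}-\xi_u\quad\text{uniformly as }p\to\infty.$$
Fix $p$ so that the error is at most $1/4$, and compute $\lambda$ by a table. Then (8) holds for
$$\varphi=\min\Big\{\mathrm{cl}(c-a),\ \mathrm{cl}(P-a),\ \mathrm{cl}\big(4e^{2pT}(|\bar\xi-\xi|-\lambda(P)/2)\big)\Big\}.$$

Next, apply Lemma E.4 to $\kappa$ and to $r$, with $W$ from (R3). This gives clocks $(o_\kappa,\omega_\kappa)$ and $(o_r,\omega_r)$.

Finally, apply $\mathrm{last}_\kappa$ to $a,P,o_r,\omega_r$, and call the results $a',P',o',\omega'$. When $b(t)<N_0$, these copy the values at the last calm position
$$t'=t-b(t).$$
We use the integer version for $a'$ and $P'$. We make the other two so accurate that $\omega'(t)(o_r(u)-o'(t))$ is within $1/16$ of $\omega_r(t')(o_r(u)-o_r(t'))$ for all $u$.

All these signals are realizable. All of them except $\bar\xi$, $\varphi$ and $\mathrm{last}_r[z]$ are neutral, by Lemma E.1. Indeed, they are built from $r$ and from $z(u)-\mathrm{last}_r[z](u-1)$, which vanishes at flat positions.

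**Step II. Two combinatorial facts.**

*Claim 1. The interval $I$ contains a calm position.*

Otherwise $I$ contains new records $u_1>\dots>u_{|V|^n+1}$ with $u_i-u_{i+1}\le2T$. The record $v$ preceding $u_i$ lies in $[u_{i+1},u_i)$. Since $u_i$ is new, $w_v\ne w_{u_i}$. By (R1), $w_{u_{i+1}}\preceq w_v\prec w_{u_i}$. This gives more than $|V|^n$ distinct words, a contradiction.

*Claim 2. If $v\in I$ is a repeat with gap $P$, then the tokens on $[v-n-P,v)$ have period $P$, and $P$ is the least period of the word $w_v$.*

The first assertion restates $w_v=w_{v-P}$. Suppose that $w_v$ has a period $q<P$. Since $P+q\le n$, we have $x_{v-s}=x_{v-s-q}$ for $1\le s\le P$. Period $P$ extends this equality to $1\le s\le n$, so $w_{v-q}=w_v$. By (R2), and since $r$ is binary, $v-q$ is a record. This contradicts the definition of $P$.

**Step III. Define a loss that selects lag $B$.** For $B\in[T]$, define $\ell(u)\ge0$ by the following table. Signals without an argument are evaluated at $t$.

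| Case | Condition | $\ell(u)$ |
|---|---|---|
| 1 | $b=N_0$ | $4\big(\omega_\kappa\,(o_\kappa(u)-o_\kappa)-B\big)^2$ |
| 2 | $B\le b<N_0$ | $2T\,(b(u)-b+B)^2$ |
| 3 | $b<B$, $a'=N_0$ | $2T\chi(u)+4\big(\omega'\,(o_r(u)-o')+b-B\big)^2$ |
| 4 | $b<B\le b+a'$, $a'<N_0$ | $2T\big[\chi(u)+(a(u)-(b+a'-B))^2\big]$ |
| 5 | $B>b+a'$ | $2T\big[\chi(u)+\varphi(u)+\big(a(u)-((b+a'-B)\bmod P')\big)^2\big]$ |

Exactly one case applies. We claim that $\ell(t-B)\le1/16$, and that
$$\ell(t-s)+\psi(s)\ \ge\ \ell(t-B)+\psi(B)+\frac1{2T}\qquad\text{for all }s\ge s_0\text{ with }x_{t-s}\ne x_{t-B}.\tag{9}$$

We use two observations. First, $|\psi(s)-\psi(B)|\le|s-B|$. Second, in Cases 3–5,
$$\chi=0\text{ on }[t'-T,t'],\qquad\chi=1\text{ on }(t',t].$$
The first equality holds because $t'$ is calm. For the second, if $t'<t$ then $t'+1$ is not calm, so it is a new record; also $t-t'<T$.

*Cases 1 and 3.* Lemma E.4 applies at $t$ in Case 1, by Claim 1. It applies at $t'$ in Case 3, by (R3). Let $s\le2T$, and in Case 3 also let $s\ge b$. At $u=t-s$, the expression being squared is then within $1/8$ of $s-B$. Hence $\ell(t-B)\le1/16$, and for $s\ne B$,
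$$\ell(t-s)\ge4\big(|s-B|-\tfrac18\big)^2\ge3|s-B|.$$
In Case 3 with $s<b$, we have $\ell(t-s)\ge2T$. For $s>2T$, we have $\psi(s)-\psi(B)\ge\log2>\frac12+\frac1{16}$. Each of these bounds gives (9) in its range.

*Cases 2, 4 and 5.* Put $u^*=t-B$. On $[u^*,t]$, the loss is an integer multiple of $2T$. For $s>B$, we have $\psi(s)-\psi(B)\ge1/(2T)$. It therefore suffices to show that $\ell(u^*)=0$, and that every $u\in(u^*,t]$ with $\ell(u)=0$ has $x_u=x_{u^*}$.

In Case 2, $b(t-s)=b-s$ for $s\le B$. In Case 4, $\chi$ excludes $(t',t]$, and $a(t'-s)=a'-s$ for $s\le B-b$. In both cases $u^*$ is the only zero of $\ell$ in $[u^*,t]$.

In Case 5, let $v_0=t'-a'$ be the last record up to $t'$. Then $t'-T\le u^*<v_0$. Since $t'$ is calm, every record in $(u^*,t']$ is a repeat. By Claim 2, the gap of a repeat is determined by its word. Going backward from $v_0$, the records are therefore $v_k=v_0-kP'$, all with the same word, up to and including the first $v_k\le u^*$. Hence
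$$a(u^*)=(u^*-v_0)\bmod P'=(b+a'-B)\bmod P'.$$
The tokens on $[v_0-n-P',v_0)$ have period $P'$, so $x_{u^*}=x_{u^*-P'}$. If this last $v_k$ is new, then $\varphi(u^*)=0$ by (8). If it is a repeat, then $P(u^*)=P'$ by Claim 2, and again $\varphi(u^*)=0$. Thus $\ell(u^*)=0$.

Now let $u\in(u^*,t]$ have $\ell(u)=0$. Then $u\le t'$ and $a(u)=a(u^*)<P'$, so $u\equiv u^*\pmod{P'}$. If $u<v_0$, periodicity gives $x_u=x_{u^*}$. If $u\ge v_0$, then $\varphi(u)=0$ gives $x_u=x_{u-P'}$. Since $u-P'\in[v_0-P',v_0)$, this token also equals $x_{u^*}$. This proves (9).

**Step IV. Combine the two thresholds.** Let $\ell_j$ be the loss built from $r_j$. Put $\ell=\sum_j\alpha_j(t)\ell_j$, omitting any term with $\alpha_j(t)=0$. Nonnegativity, the bound $\ell(t-B)\le1/16$ and (9) are all preserved by convex combinations.

Consider the head with score $-p\ell(u)$ and slope $p$. The total weight of the wrong tokens, divided by the weight of position $t-B$, is at most
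$$\sum_{s\ge s_0}\exp\Big(-p\max\Big\{\frac1{2T},\ \psi(s)-\psi(T)-1\Big\}\Big).$$
This bound does not depend on the input, and it tends to $0$ by dominated convergence. So the head converges uniformly to $x_{t-B}$.

**Step V. Compute the query with one FFN.** Terms of $\ell(u)$ that do not involve $u$ cancel in the softmax. What remains is a linear combination of the key signals
$$o_\kappa,\ o_\kappa^2,\ b,\ b^2,\ o_r,\ o_r^2,\ a,\ a^2,\ \chi,\ \varphi,$$
taken for both thresholds. These form $\mathsf k(u)$, and the negatives of their coefficients form $\mathsf q(t,B)$.

Fix a threshold $j$ with $\alpha_j(t)>0$. Put $I_b=\mathrm{cl}(b-N_0+1)$, $I_a=\mathrm{cl}(a'-N_0+1)$ and $\bar b=b+a'$. The indicators of the five cases are
$$I_b,\qquad1-I_b-\mathbb I\{B>b\},\qquad I_a\mathbb I\{B>b\},\qquad(1-I_a)\mathbb I\{B>b\}-\mathbb I\{B>\bar b\},\qquad\mathbb I\{B>\bar b\}.$$
Within each case the coefficients are affine in $B$, apart from the residue in Case 5. For $B\in[T']$ and $\theta\in\{0,b,\bar b\}$, we have $1=\mathbb I\{B>0\}$ and
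$$B\,\mathbb I\{B>\theta\}=\theta\,\mathbb I\{B>\theta\}+\sum_{i=0}^{T'-1}\mathbb I\{B>\theta+i\}.$$
The residue in Case 5, extended by zero to the other cases, equals
$$(\bar b-B)\,\mathbb I\{B>\bar b\}+P'\sum_{i=0}^{T'-1}\mathbb I\{B>\bar b+iP'\}.$$

Each coordinate of $\mathsf q$ is therefore a sum of $O(T')$ terms $y(t)\,\mathbb I\{B>\theta(t)\}$. Here $\theta$ is affine in $(b,a',P')$. The factor $y$ is $\alpha_j$ times one of $O(1)$ bounded-degree polynomials in neutral signals, so it is realizable by Lemma E.3.

If $\alpha_j(t)>0$, each $\theta(t)$ is an integer or is at least $N_0$. Thus, for a constant $A\ge4\sup|y|$,
$$y\,\mathbb I\{B>\theta\}=\sigma\big(A(\hat B-\theta-\tfrac12)+y\big)-\sigma\big(A(\hat B-\theta-\tfrac12)\big).\tag{10}$$
If $\alpha_j(t)=0$, then $y=0$ and the right side vanishes for any $\theta$. So $O(T')$ neurons compute $\mathsf q(t,B)$ exactly. ∎

## E Key Lemmas about Signals

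Put $\rho_p(s)=e^{-p\psi(s)}$ for $s\ge1$, and $\rho_p(0)=e^p$. For both RPE types and each fixed $s\ge0$, dominated convergence gives
$$\frac1{\rho_p(s)}\sum_{j>s}\rho_p(j)\longrightarrow0\qquad(p\to\infty).\tag{11}$$

### E.1 Elementary operations

**Lemma E.1** (Composition). *The output of a module applied to $O(1)$ realizable signals is realizable, and so is any uniform limit of such outputs. If the inputs are neutral, so is the result.*

*Proof.* The series in (1) converge uniformly, so the outputs are signals. FFNs are Lipschitz, and scores are Lipschitz on bounded sets. If all scores change by at most $\eta$, each attention weight changes by a factor in $[e^{-2\eta},e^{2\eta}]$. Hence a fixed stack of layers is Lipschitz in the supremum norm on bounded sets. To reach a given accuracy, first choose the module, and then approximate its inputs well enough. The sizes simply add.

Every position before a flat position is flat. So at a flat position, a module with neutral inputs always sees the same constant history. ∎

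**Lemma E.2** (Filters, ages and copies). *Let $v$ and $y$ be signals, with $0\le y\le1$. Each of the following is the output of a module reading $(v,y,1)$, or a uniform limit of such outputs.*

*(a) Affine combinations, minima, maxima, and continuous piecewise linear functions of one signal with $O(T^2)$ pieces ("tables").*

*(b) The filter $\sum_{s\ge1}\rho_p(s)v(t-s)$ for any admissible slope $p$, and the shift $v(t-1)$.*

*(c) A signal $\mathrm{age}_y\in[0,N_0]$. If $y$ is binary on $(t-N_0,t]$, it equals the least $s<N_0$ with $y(t-s)=1$, or $N_0$ if there is none.*

*(d) For any $\delta>0$, a signal $\mathrm{last}_y[v]$ that is a convex combination of $v(t),v(t-1),\dots$. It is within $\delta$ of $v(t-s)$ whenever $y$ is binary on $(t-N_0,t]$ and $s=\mathrm{age}_y(t)<N_0$. There is also an integer version with values in $[0,N_0+1]$. Under the same conditions it equals $v(t-s)$ exactly, if that value is an integer in this range.*

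*Proof.* (a) These are elementary ReLU constructions.

(b) Rescale a DP-free head, and for $\mathrm{lin}$ subtract the term $s=0$. For the shift, divide by $\rho_p(1)$ and use (11).

(c) Choose $p$ so that the ratio in (11) is at most $1/2$ for $s\le N_0$. Put $\Phi(t)=\sum_{s\ge0}\rho_p(s)y(t-s)$. For $j<N_0$, we have $\Phi(t)\ge\rho_p(j)$ if $y=1$ somewhere on $[t-j,t]$. We have $\Phi(t)\le\rho_p(j)/2$ if $y=0$ there. So take $\mathrm{age}_y=\sum_{j=0}^{N_0-1}\mathrm{cl}(2-2\Phi/\rho_p(j))$.

(d) Let $\bar v$ be the head with score $p^2y(u)$, slope $p$ and value $v(u)$. Suppose $s\ge1$. Relative to position $t-s$, each nearer position has weight at most $e^{-p^2+p\psi(N_0)}$. The farther positions have total relative weight at most the ratio in (11). Thus $\bar v(t)\to v(t-s)$ uniformly.

To cover $s=0$, truncate $\bar v-v$ to $[-A(1-y),A(1-y)]$ with $A=2\sup|v|$, and add $v$. For the integer version, take $\delta=1/4$ and apply a staircase table. ∎

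### E.2 Arithmetic and clocks

**Lemma E.3** (Arithmetic). *If $y$ and $y'$ are neutral and realizable, then so are $e^y$ and $yy'$.*

*Proof.* Neutrality is clear. Products follow from exponentials, by polarization and the uniform limit $(e^{\eta y}+e^{-\eta y}-2)/\eta^2\to y^2$. To realize $e^y$, we may subtract a constant and assume that $y=0$ at flat positions.

Let $E(u)$ be the indicator that $\xi_u>\xi_{u-1}$ or $\xi_u<\xi_{u-1}=\xi_{u-2}$. It is realizable by Lemma E.2(a,b). If $t$ is not flat, then $E$ takes both values before $t$:

- If $E\equiv1$ there, no two adjacent tokens are equal. Then $\xi$ increases strictly on an infinite interval, which is impossible because $V$ is finite.
- If $E\equiv0$ there, $\xi$ is nonincreasing and hence constant in the far past. Its first descent would have $E=1$. So there is no descent, and $t$ is flat.

Let $\pi(t)$ be the output of the DP-free head with slope $2$ and value $E$. Fix $\delta>0$. The compact set $\Omega=\{|y|\ge\delta\}$ contains no flat position. So $\theta=\pi/(1-\pi)$ is bounded above and away from $0$ on $\Omega$.

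With scalar query $q$, key $E$, value $E$ and slope $2$, a head returns $\mu(q)=\theta e^q/(1+\theta e^q)$. As $\gamma\to\infty$, uniformly on $\Omega$ and for bounded $q$,
$$e^\gamma\mu(q-\gamma)\to\theta e^q,\qquad e^\gamma\big(1-\mu(\gamma-q)\big)\to e^q/\theta.$$
One head therefore gives a signal $F$ arbitrarily close to $\theta e^y$ on $\Omega$. For any fixed $\eta>0$, two further heads approximate $(e^{\eta F}-1)/(\eta\theta)$ there. As $\eta\to0$, this tends to $F/\theta$. So three heads give a signal within $\delta$ of $e^y$ on $\Omega$.

Finally, choose $A$ with $|e^y-1|\le A|y|$, and truncate this signal to $[1-A|y|,1+A|y|]$. The error stays at most $\delta$ on $\Omega$, and it is at most $2A\delta$ elsewhere. ∎

**Lemma E.4** (A clock from a distant event). *Let $y\in[0,1]$ be neutral and realizable, and let $W\ge N_0$. There are neutral realizable signals $o$ and $\omega$ with the following property. If $y=0$ on $(t-N_0,t]$ and $y=1$ somewhere on $[t-W,t]$, then*
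$$\big|\omega(t)\,(o(t-s)-o(t))-s\big|\le\tfrac1{16}\qquad(0\le s\le2T).$$

*Proof.* Let $\varrho(j)=e^{-j/N_0}$ for $\mathrm{lin}$ and $\varrho(j)=j^{-2}$ for $\log$. Put $\varrho_1=-\varrho'$. Both are multiples of admissible attention kernels. For $\Gamma>0$, put $Y=e^{\Gamma y}-1\ge0$ and
$$o(t)=\sum_{j\ge1}\varrho(j)Y(t-j),\qquad\Delta(t)=\sum_{j\ge s_0}\varrho_1(j)Y(t-j),\qquad Z=\sum_{j\ge s_0}\varrho_1(j).$$
The head with kernel $\varrho_1$, score $\Gamma y(u)$ and value $e^{-\Gamma y(u)}/Z$ returns $\omega=1/(Z+\Delta)$. By Lemmas E.1–E.3, both $o$ and $\omega$ are neutral and realizable.

Under the hypothesis,
$$o(t-s)-o(t)=\sum_{j\ge N_0}\big(\varrho(j-s)-\varrho(j)\big)Y(t-j).$$
For $j\ge N_0$ and real $x\in[0,2T]$,
$$1\le\frac{\varrho_1(j-x)}{\varrho_1(j)}\le\Big(1-\frac{2T}{N_0}\Big)^{-3}\le1+\frac1{50T}.$$
By the mean value theorem, $(o(t-s)-o(t))/\Delta(t)\in[s,s+\frac1{25}]$. Also $\Delta(t)\ge\varrho_1(W)(e^\Gamma-1)$. For large $\Gamma$, this gives $1-\frac1{50T}\le\omega(t)\Delta(t)\le1$. The error is then at most $1/25$. ∎

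### E.3 Records

**Lemma E.5** (Records at two thresholds). *There are a realizable signal $z$, neutral realizable signals $r_1,r_2,\alpha_1,\alpha_2\in[0,1]$, and a number $W\ge N$ such that the following hold for $j=1,2$.*

*(R0) If $w_u=w_v$, then $|z(u)-z(v)|\le1$. If $w_u\prec w_v$, then $z(v)-z(u)\ge4$. If $t$ is flat, then $z$ is constant on $(-\infty,t]$.*

*(R1) If $r_j(v)>0$, then $w_u\preceq w_v$ for all $u\in[v-N,v]$.*

*(R2) If $r_j(v)=1$, $u\in[v-N,v]$ and $w_u=w_v$, then $r_j(u)>0$.*

*(R3) Every interval $[t-W,t]$ contains a position where $r_j=1$.*

*(R4) We have $\alpha_1+\alpha_2=1$. If $\alpha_j(t)>0$, then $r_j$ is binary on $[t-N,t]$.*

*Proof.* Let $k(s)=e^{-2s}$ for $\mathrm{lin}$ and $k(s)=(s+1)^{-2}$ for $\log$. Then $k(0)=1$, $\sum_{s\ge0}k(s)\le2$, and $k(N)k(s)\le k(s+i)\le k(s)$ for $0\le i\le N$. Set
$$\Lambda=6/k(N),\qquad\tau_0=7,\qquad\tau_{i+1}=12\Lambda(1+\tau_i)+7\quad(0\le i\le4).$$
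Choose $G\ge2\tau_5$ with $k(N)e^G>12(1+\tau_5)$.

**Step I. Encode the words.** Let $R\ge1$ be the diameter of the set of values of $\xi$. Choose $p$ so that the ratio in (11) is at most $1/(2GR)$ for $s<n$. Put
$$z^+(u)=\frac{2G}{\rho_p(n-1)}\sum_{s\ge0}\rho_p(s)\,\xi_{u-s},\qquad z(u)=z^+(u-1).$$
For equal words only the terms $s\ge n$ differ, so $|z(u)-z(v)|\le1$. If $w_u\prec w_v$, the first differing term is at least twice the total of the later differences, so $z(v)-z(u)\ge G$. Since $z(u)$ depends only on tokens before $u$, the last part of (R0) also holds.

**Step II. Compare each word with the past.** Use a head with slope $2$ whose score and value are both $z$ for $\mathrm{lin}$, and both $z^+$ for $\log$. Subtracting $z(u)$ from its output gives
$$h(u)=\frac{\sum_{s\ge0}k(s)\,y_se^{y_s}}{\sum_{s\ge0}k(s)\,e^{y_s}},\qquad y_s=z(u-s)-z(u).$$
This signal vanishes at flat positions, so it is neutral.

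Let $J(u)$ be the part of the numerator coming from words larger than $w_u$. These terms have $y_s\ge G$, so they contribute at most $J(u)/G$ to the denominator. The remaining terms have $y_s\le1$ and include $s=0$. They contribute a number in $[-6,6]$ to the numerator and a number in $[1,6]$ to the denominator. Therefore
$$h(u)\le J(u)+6,\qquad\text{and}\qquad h(u)\le\tau\ \Longrightarrow\ J(u)\le12(1+\tau)\quad(0\le\tau\le\tau_5).\tag{12}$$
The implication follows from $J-6\le\tau(6+J/G)\le6\tau+J/2$.

Now let $v-N\le u<v$ and suppose $h(v)\le\tau_5$. We record three consequences.

(a) *No word on $[v-N,v]$ exceeds $w_v$.* Otherwise $J(v)\ge k(N)e^G$, contradicting (12).

(b) *If $w_u=w_v$ and one of $h(u),h(v)$ is at most $\tau_i$, with $i\le4$, then the other is below $\tau_{i+1}$.* By (a), the sums $J(u)$ and $J(v)$ run over the same positions. Corresponding terms differ by a factor of at most $2e/k(N)\le\Lambda$. Now apply (12).

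(c) *If $w_u\ne w_v$ and $h(u)\le\tau_5$, then $h(v)\le\tau_0$.* By (a), $z(v)\ge z(u)+G$, and each position in $J(v)$ also occurs in $J(u)$. Comparing terms gives $J(v)\le e^{-G}J(u)\le1$. Now apply (12).

**Step III. Apply two thresholds.** Define
$$r_1=\mathrm{cl}\Big(\frac{\tau_2-h}{\tau_2-\tau_1}\Big),\qquad r_2=\mathrm{cl}\Big(\frac{\tau_5-h}{\tau_5-\tau_4}\Big).$$
Then (a) gives (R1), and (b) gives (R2).

Since $z$ is bounded and $k$ is summable, there is $W_0\ge N$ such that $J(u)\le1$ whenever no word on $[u-W_0,u]$ exceeds $w_u$. Starting from $t$, repeatedly move to a larger word at most $W_0$ positions earlier. After fewer than $|V|^n$ moves this stops, at a position with $h\le\tau_0$. So (R3) holds with $W=W_0|V|^n$.

**Step IV. Select a threshold.** Let $\phi:\mathbb R\to[0,1]$ be the trapezoid that equals $1$ on $[\tau_1,\tau_2]$ and vanishes outside $(\tau_0,\tau_3)$. Choose a slope $p'$ for which the ratio in (11) at $s=N$ is at most $1/2$. Put
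$$\Phi(t)=\frac1{\rho_{p'}(N)}\sum_{s\ge0}\rho_{p'}(s)\,\phi(h(t-s)),\qquad\alpha_2=\mathrm{cl}(2\Phi-1),\qquad\alpha_1=1-\alpha_2.$$
If $r_1$ is not binary on $[t-N,t]$, then $\Phi(t)\ge1$, and so $\alpha_1(t)=0$.

If $\alpha_2(t)>0$, then some $u\in[t-N,t]$ has $\tau_0<h(u)<\tau_3$. Suppose that $r_2$ is not binary on this interval, so that some $u'$ in it has $\tau_4<h(u')<\tau_5$. Both values of $h$ exceed $\tau_0$, so (c) forces $w_u=w_{u'}$. Then (b) gives $h(u')<\tau_4$, a contradiction. This proves (R4). ∎
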